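# Worst-Case and Average Precision of the Badoiu-Clarkson Algorithm for Smallest Enclosing Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

After $t$ steps, the Badoiu-Clarkson algorithm approximates center and radius of the smallest ball enclosing $n$ points in $d$ dimensions with relative error at most $u/t$. Martinetz, Madany Mamlouk and Mota proved this with an instance-dependent $u$ and conjectured $u\le\min\{\sqrt{2d},\sqrt{2n}\}$. For the radius, we determine the exact worst case over all instances for every $t$. It corresponds to $u=\frac14\ln t+\mathcal O(1)$. For given $d$ and $n$, the best constant has order $\min\{d,n,\ln t\}$, so the conjecture fails even for the radius. For the center, $u$ is known to be unbounded if $d\ge3$. We prove the sharp bound $u\le\sqrt2$ for all planar sets, give explicit bounds in every dimension, and show that the expectation of $u$ is polynomially bounded for randomly perturbed instances.

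**Key words:** computational geometry, smallest enclosing ball, last iterate, smoothed analysis

## 1. Introduction

The smallest enclosing ball (SEB) of a set $S$ of $n$ points in $\mathbb R^d$ can be computed exactly by combinatorial methods [14, 7] and approximately by fast first-order methods, see e.g. [1]. This paper concerns the much simpler iteration of Badoiu and Clarkson [2], who proved a relative error of at most $1/\sqrt t$ after $t$ steps.

Martinetz, Madany Mamlouk and Mota [11] improved this to $u(S)/t$ for both center and radius. They conjectured $u(S)\le\min\{\sqrt{2d},\sqrt{2n}\}$ and left open whether the rate $1/t$ holds on average. Binder and Martinetz [5] showed that the constant for the center is unbounded in each dimension $d\ge3$, and that it is at most $\sqrt2$ for planar sets lying entirely on the boundary of their SEB. For the related herding and Frank-Wolfe dynamics, see [8] for quantitative bounds and [10] for a smoothed analysis.

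The iteration is also a subgradient method for a strongly convex function. Hence the radius error is $\mathcal O(\ln t/t)$ by [12], an order which is tight for general strongly convex functions [9]. For Lipschitz convex functions and constant steps, Zamani and Glineur [15] found the exact last-iterate error. Beretta, Cesari, Colomboni and Paudice [4] showed that it depends linearly on the dimension.

We replace $u(S)$ by explicit quantities in both halves of the theorem of [11].

- **Radius.** We find the exact approximation ratio for every $t$ (Theorem 1). For large $t$, the best constant in dimension $d$ lies between $(d-3)/2-o(1)$ and $d+3/2$ (Theorems 2 and 3). The upper bound adapts the argument of [4], while the lower bound needs a new construction.
- **Center.** The constant is at most $\sqrt2$ for every planar set (Theorem 4). In any dimension it obeys two explicit bounds (Theorem 5), which together give a polynomial bound on its expectation under random perturbations (Theorem 6).

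## 2. The Badoiu-Clarkson algorithm

Let $S\subset\mathbb R^d$ be compact with at least two points, and let its SEB have center $c$ and radius $R$. The algorithm is:

1. start at a point $c_0$;
2. at step $t$, let $x_t$ be a point of $S$ with largest distance $R_t$ from $c_t$;
3. set $c_{t+1}=c_t+(x_t-c_t)/(t+1)$.

For $t\ge1$, $c_t$ is the mean of $x_0,\dots,x_{t-1}$. The choice $c_0=0$ made in [11] is equivalent up to a translation of $S$. We study

$$r_t=t\,\frac{R_t-R}{R}\qquad\text{and}\qquad u^*=\sup\; t\,\frac{|c_t-c|}{R},$$

where the supremum runs over all $t$, all $x_0\in S$ and all ways of breaking ties. By the triangle inequality, $0\le r_t\le u^*$.

Let $S'$ be the set of points of $S$ on the surface of the SEB. The following lemma is standard, see e.g. [7].

**Lemma 1** *A ball enclosing $S$ is the smallest one if and only if its center lies in the convex hull of the points of $S$ on its surface. Consequently, $\max_{x\in S}|y-x|^2\ge R^2+|y-c|^2$ for every $y$.*

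In the proofs of Theorems 2, 4 and 5 we normalize $c=0$ and $R=1$. We put $u_t=tc_t$, so that $u_{t+1}=u_t+x_t$, and $\alpha(x)=(1-|x|^2)/2\ge0$. Expanding $|x-c_t|^2$ shows that $x_t$ attains

$$h_t=\max_{x\in S}\{-u_t\cdot x-t\alpha(x)\},\tag{1}$$

where $h_0=0$, and that for $t\ge1$

$$r_t\le \frac t2(R_t^2-1)=h_t+\frac{|u_t|^2}{2t}.\tag{2}$$

By (1) and Lemma 1,

$$u_t\cdot x_t+t\alpha(x_t)\le\min_{x\in S'}u_t\cdot x\le0.\tag{3}$$

In particular, $|u_t|^2\le t$, as in [11].

### 2.1. The exact worst case for the radius

For given $t\ge1$, define

$$v_t=\sqrt t,\qquad v_{k-1}=v_k+\frac{k}{v_k}\quad(k=t,\dots,1),\qquad \rho_t=\frac{v_0}{t}.\tag{4}$$

For example, $\rho_1=2$ and $\rho_2=9/(4\sqrt2)$.

**Theorem 1** *For every $S$ and every $t\ge1$,*

$$R_t\le\rho_tR .$$

*Equality holds for a run on $t+1$ points in $\mathbb R^t$, and runs without ties come arbitrarily close to equality. Moreover,*

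$$t(\rho_t-1)=\tfrac14\ln t+\mathcal O(1)\qquad\text{and}\qquad t(\rho_t-1)\le\tfrac14\ln t+2 .$$

The idea of comparing the iterates with recursively weighted averages comes from [15]. Here the averages are formed from the points chosen *later*, and we also track their variance.

**Proof** *Upper bound.* Let $\mu_t$ be the point mass at $x_t$. For $s=t-1,\dots,0$, define the probability measure

$$\mu_s=\theta_s\delta_{x_s}+(1-\theta_s)\mu_{s+1},\qquad \theta_s=\frac{s+1}{v_{s+1}^2+s+1}.$$

Let $m_s$ be its mean and $V_s=\int|x-m_s|^2d\mu_s$ its variance. Put $A_s=v_s^2+s^2$ and

$$Q_s=A_sV_s+s^2|c_s-m_s|^2 .$$

We claim that $Q_s\ge Q_{s+1}$. Write $\theta=\theta_s$. By (4),

$$\theta A_{s+1}=(s+1)(1+s\theta),\qquad \theta(1-\theta)A_s=(1+s\theta)(1+s-s\theta).\tag{5}$$

Move the origin to $m_{s+1}$. Then

$$Q_{s+1}=A_{s+1}V_{s+1}+|sc_s+x_s|^2,$$
$$Q_s=(1-\theta)A_s\left(V_{s+1}+\theta|x_s|^2\right)+s^2|c_s-\theta x_s|^2 .$$

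Subtracting and using (5) gives

$$Q_s-Q_{s+1}=s(1+s\theta)\left(|x_s|^2-2c_s\cdot x_s-V_{s+1}\right).$$

This vanishes for $s=0$. For $s\ge1$, the last factor equals $|x_s-c_s|^2-\int|x-c_s|^2d\mu_{s+1}$, which is nonnegative because $x_s$ is a furthest point. Therefore

$$t^2R_t^2=Q_t\le Q_0=v_0^2V_0\le v_0^2\int|x-c|^2d\mu_0\le v_0^2R^2 .$$

*Equality.* Put $\beta_k=k/v_k^2$, $\lambda_0=1$ and $\lambda_k=\lambda_{k-1}(1-\beta_k^2)$. Then $\lambda_k>0$ for $k<t$, and $\lambda_t=0$. With orthonormal vectors $e_k$, the points

$$x_j=\sqrt{\lambda_j}\,e_{j+1}-\sum_{k=1}^j\beta_k\sqrt{\lambda_{k-1}}\,e_k,\qquad j=0,\dots,t,$$

are unit vectors in $\mathbb R^t$. For $q<j$ we have

$$|x_q-x_j|^2=2\lambda_q(1+\beta_{q+1})=:D_q .$$

From $v_q=v_{q+1}(1+\beta_{q+1})$ we get $\beta_q\le\beta_{q+1}/(1+\beta_{q+1})$. Hence $D_q/D_{q-1}=(1-\beta_q)(1+\beta_{q+1})\ge1$.

If $c_s$ is the mean of $x_0,\dots,x_{s-1}$, then

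$$s^2|c_s-x_j|^2=s\sum_{q<s}|x_q-x_j|^2-\sum_{q<q'<s}D_q.\tag{6}$$

The first sum equals $\sum_{q<s}D_q$ for every $j\ge s$. It is strictly smaller for $j<s$, since the $D_q$ are positive and nondecreasing. So $x_0,\dots,x_t$ is a valid run from $c_0=-x_0$. For $s=j=t$, (6) gives

$$t^2R_t^2=\sum_{k=1}^t kD_{k-1}=\sum_{k=1}^t\left(\lambda_{k-1}v_{k-1}^2-\lambda_kv_k^2\right)=v_0^2 .$$

Since $R\le1$, the upper bound is attained.

To remove the ties, add to each $x_j$ a vector of length $\epsilon(t-j)$ in a new orthogonal direction. By (6), the same order is then forced for small $\epsilon>0$, and $R_t/R\to\rho_t$ as $\epsilon\to0$.

*Asymptotics.* We have $v_{k-1}^2=v_k^2+2k+k^2/v_k^2$. With $i=t-k$, this gives $v_k^2\ge k(2i+1)$ and so $k^2/v_k^2\le t/(2i+1)$. Inserting this back gives $v_k^2\le t(2i+1+H_i)$, where $H_i=\sum_{l=0}^{i-1}1/(2l+1)$. Hence

$$\sum_{i=0}^{t-1}\frac{t-2i}{2i+1+H_i}\le\sum_{k=1}^t\frac{k^2}{v_k^2}=v_0^2-t^2-2t\le tH_t .$$

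Both outer terms are $\frac t2\ln t+\mathcal O(t)$, and $H_t\le1+\frac12\ln 2t$. The two claims follow from $v_0-t=(v_0^2-t^2)/(v_0+t)$ and $v_0\ge t$. ∎

### 2.2. $\mathcal O(d/t)$ convergence of the radius

In fixed dimension the logarithm disappears. The proof uses the method of [4], which turns last visits to a sequence of levels into pairwise obtuse vectors. The additional observation is that the function maximized in (1) is nonincreasing in $t$, so that points inside the ball do no harm.

**Theorem 2** *Let $D\le\min\{d,n-1\}$ be the dimension of the affine hull of $S$. Then for every $t\ge1$*

$$\frac{R_t-R}{R}\le\frac{D+3/2}{t}.$$

**Proof** By (2), it suffices to show $h_t\le D+1$. For $q\le k$, (1) gives $h_q\ge-u_q\cdot x_k-k\alpha(x_k)$, that is,

$$(u_k-u_q)\cdot x_k\le h_q-h_k.\tag{7}$$

In particular, $h_{t-1}\ge h_t-1$. Also,

$$|u_{k+1}-u_q|^2-|u_k-u_q|^2\le1+2h_q-2h_k .$$

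For $q\le s<t$, sum this over $k=s,\dots,t-1$ and add the same sum with $q$ replaced by $s$. This yields

$$(u_t-u_q)\cdot(u_t-u_s)\le\sum_{k=s}^{t-1}(1+h_q+h_s-2h_k).\tag{8}$$

Suppose $h_t>D+1$. Put $\ell_1=h_t$ and $\ell_j=h_t-j$ for $2\le j\le D+1$. Let $s_j$ be the largest $s<t$ with $h_s<\ell_j$; it exists because $h_0=0$. Set $w_j=u_t-u_{s_j}$. By (7), $w_j\cdot x_t<0$.

For $i<j$, apply (8) with $s=s_i$ and $q=s_j\le s$, and write $N=t-s$. There are two cases.

1) If $N=1$, the right side is $1+h_q-h_{t-1}$. It is negative because $h_q<h_t-2$.

2) If $N\ge2$, we use $h_s<\ell_i$ and $h_k\ge\ell_i$ for $s<k<t$. The right side is at most

$$N(1+h_q)+(N-2)\ell_i-2(N-1)\ell_i=N(1+h_q-\ell_i)<0 .$$

Thus $x_t,w_1,\dots,w_{D+1}$ have pairwise negative inner products. A space of dimension $D$ contains at most $D+1$ such vectors, a contradiction. ∎

### 2.3. On a lower bound for the radius

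The dependence on the dimension in Theorem 2 is optimal up to a factor of two.

**Theorem 3** *Let $m\ge1$, let $K\ge40$ be even, and let $t\ge2K^{4m+1}$. There are $3m$ points in $\mathbb R^{m+3}$ and a starting point such that no ties occur up to step $t$ and*

$$r_t\ge\left(\frac12-\frac{10}K\right)m .$$

The run consists of $m$ phases. In each phase it oscillates between two points and slowly builds up one new coordinate. Phases of geometrically decreasing length also appear in the lower bound of [4]. In our setting all vectors are given equal length, and extra transition points allow the phases to share three directions of oscillation.

**Proof** All points will be unit vectors, so $R\le1$. In this proof $u_s=sc_s$ is measured from the origin, which need not be $c$. For $s\ge1$, the algorithm chooses the point maximizing $-u_s\cdot x$.

*The points.* Put

$$\kappa=1/K,\qquad\gamma=\tfrac12-7\kappa,\qquad L_j=K^{2(m+1-j)} .$$

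Let $N_j=KL_j^2$ for $2\le j\le m$. By the assumption on $t$, we can choose an even $N_1\ge KL_1^2$ with $\sum_{j=1}^m(N_j+1)\in\{t,t+1\}$. The numbers $\epsilon_j=L_j/N_j$ increase with $j$ and satisfy $\epsilon_jL_j\le\kappa$.

Take an orthonormal basis $e_1,\dots,e_m,f_1,f_2,f_3$, and set $f_{j+3}=f_j$ and $g_i=e_i/L_i$. Let $p_1=0$ and

$$p_j=\gamma(g_1+\dots+g_{j-1})+g_{j-1}-g_1\qquad(j\ge2).$$

The $3m$ points are

$$
\begin{aligned}
z_j^\pm&=\pm2a_jf_j+\epsilon_je_j-p_j&&(1\le j\le m),\\
y_1&=a_1f_1+s_1e_1,\\
y_{j+1}&=a_{j+1}f_{j+1}-a_jf_j+s_{j+1}e_{j+1}-b_je_j-p_j&&(1\le j<m).
\end{aligned}
$$

Here $a_j>0$ and $s_j>0$ are determined by $|z_j^\pm|=|y_j|=1$, and

$$b_j=\frac{a_j^2}{s_j+(N_j-\frac12)\epsilon_j}-\epsilon_j .$$

Since $\epsilon_j\le\kappa^3$ and $|p_j|^2\le5\kappa^4$, we have $\frac12-\kappa\le2a_j^2\le\frac12$. Also $a_j\le a_1$. Induction on $j$ gives $\frac12\le s_j\le1$ and $0<b_j\le1/(4L_j)$.

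*The run.* Start at $c_0=-y_1$, which forces $x_0=y_1$. We claim that phase $j$ consists of choosing $y_j$ and then $N_j$ points $z_j^-,z_j^+,z_j^-,\dots$ in alternation.

Assume the run has followed this pattern up to $y_j$ and $k$ further steps, $0\le k\le N_j$. Let $u$ be the current sum. Its component in the span of the $f_i$ is $(-1)^ka_jf_j$. The numbers $\zeta_i=u\cdot g_i$ satisfy

$$|\zeta_i-1|\le\kappa\ \ (i<j),\qquad \zeta_j=\frac{s_j+k\epsilon_j}{L_j}\in(0,1+\kappa],\qquad\zeta_i=0\ \ (i>j).$$

For the first bound, note that $\zeta_i\in[1,1+\kappa^2]$ at the end of phase $i$. At most $2N_{i+1}=2\kappa^3L_i^2$ steps follow, and each changes $\zeta_i$ by at most $2/L_i^2$.

Put $P_l=u\cdot p_l$ and $\zeta_0=\zeta_1$. Then $P_{l+1}-P_l=(1+\gamma)\zeta_l-\zeta_{l-1}$, and hence

$$P_{l+1}-P_l\ge\tfrac12-10\kappa\ge\tfrac14\quad(l<j),\qquad P_{j+1}-P_j\le\tfrac12-4\kappa.\tag{9}$$

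For $l\ge j+2$ we have $P_l-P_j=\gamma\zeta_j-\zeta_{j-1}$. This is at most $-\frac14$ if $j\ge2$, and equals $-(1-\gamma)\zeta_1$ if $j=1$.

Call $-u\cdot x-P_j$ the score of $x$. The point $z_j^\pm$ that continues the alternation has score

$$G=2a_j^2-\epsilon_jL_j\zeta_j\ge\tfrac12-3\kappa,$$

and its partner has negative score. We compare $G$ with the scores of the remaining points.

- The points $z_{j+1}^\pm$ and $y_{j+2}$ have score $P_{j+1}-P_j<G$.
- The points $z_l^\pm$ with $l<j$, or with $l\ge j+2$ and $j\ge2$, have score at most $\frac12-\frac14<G$.
- If $j=1$, the points $z_l^\pm$ with $l\ge3$ have score at most $2a_1^2-(1-\gamma)\zeta_1<2a_1^2-\kappa\zeta_1\le G$.
- The points $y_{l+1}$ with $1\le l<j$ have score at most $\frac14+b_lL_l\zeta_l-\frac14\le(1+\kappa)/4<G$.
- The point $y_1$ and the points $y_{l+1}$ with $l\ge j+2$ have score at most $\frac14<G$.

Finally, the score of $y_{j+1}$ minus $G$ is

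$$a_j^2\left((-1)^k-2+\frac{s_j+k\epsilon_j}{s_j+(N_j-\frac12)\epsilon_j}\right).$$

This is negative for $k<N_j$ and positive for $k=N_j$, which proves the claim.

At step $t$ the run is in phase $m$. By (9), $-u_t\cdot x_t=P_m+G\ge m(\frac12-10\kappa)$. Since $R\le1$ and $R_t\ge(x_t-c_t)\cdot x_t=1-u_t\cdot x_t/t$, the theorem follows. ∎

**Corollary 1** *For $d\ge4$, $n\ge3$ and $t\ge2\cdot40^5$, the supremum of $r_t$ over sets of at most $n$ points in $\mathbb R^d$ is $\Theta(\min\{d,n,\ln t\})$, with absolute constants. The bound $r_t\le\sqrt{2d}$ fails in every dimension $d\ge14$.*

**Proof** For the first claim, combine Theorems 1 and 2 with Theorem 3 for $K=40$ and the largest admissible $m$. For the second, take $m=d-3$ and $K$ large, and note that $(d-3)/2>\sqrt{2d}$. ∎

The run above is also a subgradient method with unit steps for $u\mapsto\max\{0,\max_{x\in S}(-u\cdot x)\}$. For long runs it therefore raises the lower bound $(d-2)/8$ of [4, Theorem 8] to $(d-3)/2-o(1)$.

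### 2.4. On bounds on $u^*$

We turn to the center. The next theorem removes the assumption $S=S'$ from the planar result of [5]. As in that paper, the proof looks at large gaps between points on the circle.

**Theorem 4** *For every compact $S\subset\mathbb R^2$ we have $u^*\le\sqrt2$.*

**Proof** By (3), every $x'\in S'$ satisfies

$$u_t\cdot x_t\le u_t\cdot x'\qquad\text{and hence}\qquad|u_{t+1}|\le|u_t+x'|.\tag{10}$$

A gap is a maximal open arc of the unit circle disjoint from $S'$. By Lemma 1, its half-angle $\phi$ is at most $\pi/2$. Call the gap wide if $\cos\phi<1/\sqrt8$. We show by induction that $|u_t|\le\sqrt2$ and that $-u_t\cdot\nu\le1$ for the midpoint $\nu$ of every wide gap. Both hold for $t=0$.

For a wide gap, choose coordinates with $\nu=(0,1)$ and $-u_t=(a,b)$, $a\ge0$. Then $x'=(\sin\phi,\cos\phi)\in S'$. Writing $x_t=(p,q)$, we need $b-q\le1$. This is clear if $b\le0$ or $q\ge0$. Otherwise (10) gives

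$$a(p-\sin\phi)\ge b(\cos\phi+|q|)>0 .$$

Thus $p>\sin\phi$ and $|q|<\cos\phi$. Moreover, $b\cos\phi\le a(1-\sin\phi)\le\sqrt2\cos^2\phi$. So $b-q\le(1+\sqrt2)\cos\phi<1$.

For the norm there are two cases. If some $x'\in S'$ has $-u_t\cdot x'\ge|u_t|/\sqrt8$, then

$$|u_{t+1}|^2\le|u_t|^2-|u_t|/\sqrt2+1\le2 .$$

Otherwise $-u_t$ points into a wide gap. In the coordinates of that gap, $0\le a\le\sqrt2$ and $0\le b\le1$. By (10),

$$|u_{t+1}|^2\le(a-\sin\phi)^2+(b-\cos\phi)^2\le1+1 .\qquad∎$$

*Example* [5]. For $S=\{e_1,-e_1,e_2\}$ and $x_0=e_2$, we get $|u_2|=\sqrt2$. So the constant is sharp.

For $d\ge3$, any bound has to depend on the instance [5]. We use two parameters of a finite set $S$.

- The *margin* $\eta$ is the minimum over $x\in S$ of the distance from $x$ to the surface of the SEB of $S\setminus\{x\}$, divided by $R$.
- Let $T$ be the set of vectors $(x-y)/|x-y|$ with $x\ne y$ in $S$. The *separation* $\Delta\in(0,1]$ is the smallest nonzero distance between a vector of $T$ and the span of a subset of $T$.

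The second parameter enters through a theorem of Czerwiński et al.

**Lemma 2** ([6, Lemma 9 and Theorem 10]) *Let $T=-T$ be a finite set of unit vectors in $\mathbb R^d$, with $\Delta$ defined as above. There is a convex set $C\ni0$, contained in the ball of radius $(2/\Delta)^{d-1}$ about $0$, such that $u\in C$, $w\in T$ and $u\cdot w\le0$ imply $u+w\in C$.*

**Theorem 5** *For every finite $S\subset\mathbb R^d$,*

$$u^*\le\min\left\{\frac6\eta,\ 2\left(\frac2\Delta\right)^{d-1}\right\},$$

*where $6/0=\infty$.*

**Proof** For the second bound, we show $u_t\in2C$ by induction. For $x'\in S'$, we have $u_t\cdot(x_t-x')\le0$ by (3), and $|x_t-x'|\le2$. Lemma 2 and convexity give $u_t+x_t-x'\in2C$. Since $0$ is a convex combination of the $x'\in S'$, also $u_t+x_t\in2C$.

For the first bound, let $\eta>0$. Removing a point $x\notin S'$ leaves the SEB unchanged, so

$$2\alpha(x)\ge1-|x|\ge\eta .$$

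Removing a point of $S'$ must change the SEB. By Lemma 1, $S'$ is therefore a minimal set with $0$ in its convex hull. So it is the vertex set of a simplex with $0$ in its relative interior. Let $\delta\le1$ be the distance from $0$ to the relative boundary of this simplex.

We claim that $\delta\ge\eta/2$. Choose $x\in S'$ and $z\in\operatorname{conv}(S'\setminus\{x\})$ with $|z|=\delta$. Let $c'$ and $R'$ be center and radius of the SEB of $S\setminus\{x\}$. Averaging $|y-c'|^2\le R'^2$ with the weights representing $z$, and applying Lemma 1 to $S\setminus\{x\}$, we obtain

$$1-2z\cdot c'+|c'|^2\le R'^2\le1-|c'|^2 .$$

Hence $|c'|\le\delta$ and $R'\ge\sqrt{1-\delta^2}\ge1-\delta$. Since $x$ lies outside this ball, $\eta\le|x-c'|-R'\le2\delta$, as claimed. In particular, $\eta\le2$.

As in [11], let $u_t'$ be the projection of $u_t$ onto the span of $S'$. Put $\ell=1+1/\eta$ and

$$\Psi_t=|u_t-u_t'|^2+\max\{|u_t'|,\ell\}^2=|u_t|^2+\max\{\ell^2-|u_t'|^2,0\}.$$

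1) If $x_t\in S'$, then $u_t-u_t'$ does not change. By (3), $u_t'\cdot x_t\le-\delta|u_t'|$, so $|u_{t+1}'|^2\le|u_t'|^2+1-\eta|u_t'|$. Thus $|u_t'|$ can grow only while it is below $1/\eta$, and then by at most $1$. Hence $\Psi_{t+1}\le\Psi_t$.

2) If $x_t\notin S'$, then $|u_{t+1}|^2-|u_t|^2\le1-t\eta$ by (3). The last term in the second expression for $\Psi_t$ is $2\ell$-Lipschitz in $u_t'$. Hence $\Psi_{t+1}-\Psi_t\le1+2\ell-t\eta$.

So $\Psi_t$ is nonincreasing from step $t_1=\lceil(1+2\ell)/\eta\rceil\le2\ell^2$ on. Up to that step, $\Psi_t\le t+\ell^2\le3\ell^2$. Therefore $u^*\le\sqrt3\,\ell\le6/\eta$. ∎

## 3. Results for Random Instances

We use a smoothed model in the sense of [13]. The points $X_1,\dots,X_n$, $n\ge2$, are independent, and $X_i$ is uniform in a ball $B_i$ of radius $\sigma$. The balls $B_i$ are placed arbitrarily inside the unit ball. For $\sigma=1$ this is a uniform sample from the unit ball.

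**Theorem 6** *In this model, for every $\lambda>0$,*

$$\Pr[u^*>\lambda]\le\frac{12\,nd}{\sigma\lambda},\qquad\text{and}\qquad \mathbb E\,u^*=\mathcal O\!\left(\frac{nd^4}{\sigma}\ln\frac n\sigma\right).$$

The tail bound comes from revealing one point last, as in the gap arguments of [3]. It is not integrable, so it does not bound the mean. For the mean we use that, by Theorem 5, a large $u^*$ requires $\eta$ and $\Delta$ to be small simultaneously.

**Proof** *The margin.* The part of a sphere or hyperplane inside $B_i$ lies on the boundary of a convex subset of $B_i$. Its area is therefore at most that of $\partial B_i$. So $X_i$ lies within distance $\epsilon$ of a fixed sphere or hyperplane with probability at most $2d\epsilon/\sigma$.

Put $\epsilon=6/\lambda$. Let $E_i$ be the event that $X_i$ is within $\epsilon$ of the surface of the SEB of the other points. Conditionally on those points, $E_i$ has probability at most $2d\epsilon/\sigma$. Since $R\le1$, Theorem 5 shows that $u^*>\lambda$ implies some $E_i$. This proves the tail bound.

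*The separation.* By Theorem 4 we may assume $d\ge3$. Let $\lambda\ge2^{d^2}$ and $\tau=2\lambda^{-1/d^2}$, so that $\epsilon,\tau\le1$.

Consider the $k\times k$ minors, $1\le k\le d$, of matrices whose $k$ columns are differences $X_a-X_b$. Let $\mathcal P$ be the set of those which are nonzero as polynomials. Then $|\mathcal P|\le(2n^2)^d$.

For linearly independent unit vectors $w_1,\dots,w_k$, the distance from $w_k$ to the span of the others is at least the volume they span. By the Cauchy-Binet formula, this volume is at least the absolute value of each $k\times k$ minor. Differences of points have length at most $2$. Hence, if $|V|\ge\tau^{\deg V}$ for all $V\in\mathcal P$, then $\Delta\ge(\tau/2)^d$, and Theorem 5 gives $u^*\le(2/\tau)^{d^2}=\lambda$. Consequently,

$$\Pr[u^*>\lambda]\le\sum_{i=1}^n\sum_{V\in\mathcal P}\Pr\left[E_i\text{ and }|V|<\tau^{\deg V}\right].\tag{11}$$

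Call a polynomial admissible if it is nonzero, homogeneous, has integer coefficients, and is affine in each point separately. Every $V\in\mathcal P$ is admissible, because each point enters the matrix through a term of rank at most one.

Suppose an admissible $V$ of degree $k$ involves $X_i$, and write $V=w\cdot X_i+w_0$. Some coordinate $W$ of $w$ is admissible of degree $k-1$ and does not involve $X_i$. The event $|V|<\tau^k$ implies one of the following:

- a) $|W|<\tau^{k-1}$;
- b) $X_i$ is within $\tau$ of a hyperplane determined by the other points.

An admissible constant has absolute value at least $1$. Induction on $k$ therefore gives

$$\Pr[|V|<\tau^k]\le2kd\tau/\sigma.\tag{12}$$

*Both together.* Consider a term of (11). If $V$ does not involve $X_i$, conditioning on the other points and using (12) bounds the term by $4d^3\epsilon\tau/\sigma^2$. If $V$ involves $X_i$, the same bound holds for the intersection of $E_i$ with a).

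In case b), $X_i$ lies in the intersection of a spherical shell and a slab, both determined by the other points. For $d\ge3$, one coordinate of a uniform point on the unit sphere has density at most $d$. So a sphere of radius at most $2$ has area at most $2^{d-1}d^2\omega_d\tau$ inside the slab, where $\omega_d$ is the volume of the unit ball. Integrating over the radii of the shell and dividing by $\omega_d\sigma^d$ bounds the probability by $d^2(2/\sigma)^d\epsilon\tau$.

Each term of (11) is thus at most $2d^3(2/\sigma)^d\epsilon\tau$, and

$$\Pr[u^*>\lambda]\le M\lambda^{-1-1/d^2},\qquad M=24\,nd^3\left(\frac{4n^2}\sigma\right)^d .$$

We integrate the first tail bound from $1$ to $\Lambda=M^{d^2}$, and this one beyond $\Lambda$. The result is

$$\mathbb E\,u^*\le1+\frac{12\,nd^3}{\sigma}\ln M+d^2 .$$

Since $\ln M=\mathcal O(d\ln(n/\sigma))$, the theorem follows. ∎

## 4. Summary

The approximation ratio of the Badoiu-Clarkson algorithm after $t$ steps is exactly the number $\rho_t$ of (4). On every instance,

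$$\frac{R_t-R}{R}\le\frac1t\,\min\left\{d+\frac32,\ n+\frac12,\ \frac14\ln t+2\right\},$$

and this is optimal up to an absolute factor in the range of Corollary 1. The bound $\sqrt{2d}$ conjectured in [11] holds in the plane, with the sharp value $\sqrt2$ for the center. It fails for the radius once $d\ge14$. For perturbed instances, center and radius converge as $\mathcal O(1/t)$ in expectation, with a constant polynomial in $n$, $d$ and $1/\sigma$.

The factor of two between Theorems 2 and 3 remains open, and we do not claim that the polynomial in Theorem 6 is optimal. That theorem also does not cover samples lying exactly on a sphere or on the vertices of a hypercube, which were used in the experiments of [11].
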